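# A Short Proof that ZZ-Net is Universal for 2D Point Clouds

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns the approximation of rotation equivariant, permutation invariant functions of 2D point clouds. Bökman, Kahl and Flinth proved that the basic architecture behind ZZ-Net is universal for such functions. We give a short proof of their theorem, based on an explicit formula for the weights that the network has to compute. The proof also shows that the vector unit of the architecture can be left out.

The same argument applies to clouds of 2D-2D correspondences, under a weaker hypothesis than the original one.

## 1. Introduction

Many tasks in computer vision take a set of image points as input and return a direction. The answer should not depend on the order of the points, and it should turn when the image is turned. When these symmetries are built into a neural network, one wants to know that the network can still approximate every continuous function that has them.

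**Equivariance.** We write a cloud of $m$ points in the plane as $Z\in\mathbb C^m$, so that a rotation is multiplication by a number $\theta$ on the unit circle $\mathbb S$. Let $\mathcal R(m)$ be the set of continuous $f:\mathbb C^m\to\mathbb C$ such that
$$f(\theta\,\pi^*Z)=\theta f(Z)$$
for all $\theta\in\mathbb S$ and all reorderings $\pi^*Z$ of $Z$. A family of networks is *universal* for $\mathcal R(m)$ if it approximates each such $f$ uniformly on each compact set.

The main theorem of Bökman, Kahl and Flinth [3] states that their architecture $\mathcal{NR}(m)$ is universal. Their proof has three parts:

1. They approximate $f$ by equivariant polynomials, and regroup the monomials into a weighted sum of the points.
2. Using power sums, they show that the weight of a point can be approximated as long as that point stays away from the origin.
3. They build a cutoff network for the points near the origin, and estimate the error in three regimes.

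Our contribution is to write the weights down (Proposition 1). This replaces the first part by a one-line identity. The resulting weights depend only on data that the network sees, even for a point at the origin, so the third part disappears. What remains of the second part is a direct use of two classical approximation theorems, both also used in [3]. This proves the full theorem (Theorem 2), and a small change covers pairs of clouds (Theorem 3).

### 1.1 Related work

From [3] we keep the architecture, the observation that the products $\bar z_0z_j$ describe the cloud as seen from $z_0$, and the use of the Stone–Weierstrass theorem. We use none of its lemmas, and we know of no other proof of its main theorem.

Villar et al. [12] express $O(d)$-equivariant functions as sums of the input vectors with invariant coefficients. Dym and Maron [7] prove universality in 3D through equivariant polynomials. Hordan, Amir and Dym [8] obtain equivariant universality by combining a weighted-sum representation with separating invariants.

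The closest idea to our formula is weighted frame averaging, due to Pozdnyakov and Ceriotti [10] and Dym, Lawrence and Siegel [6]. The planar frame in [6] aligns the cloud with each point in turn, and gives no weight to points at the origin. Our formula can be read as an average of this kind, with weights proportional to $|z_i|^2$. In those works, alignment and normalization are operations added around a backbone network. Here, the given layers of $\mathcal{NR}(m)$ have to produce them.

Our remaining tools are standard. Sum pooling over a set goes back to [13]. That sums of neurons distinguish multisets appears in [1], building on [4]. The passage from separation to approximation is used in, e.g., [2, 5].

**Notation.** We follow [3]. Indices run over $[m]=\{0,\dots,m-1\}$, and $\|Z\|^2=\sum_i|z_i|^2$. A permutation $\pi\in S_m$ acts on vectors by $(\pi^*Z)_j=z_{\pi^{-1}(j)}$, and on matrices by $(\pi^*T)_{jk}=T_{\pi^{-1}(j)\pi^{-1}(k)}$. The permutations fixing $0$ form the group $\mathrm{Stab}(0)$, and $\tau_i$ swaps $0$ and $i$. The matrix $Z\otimes\bar Z$ has entries $z_j\bar z_k$.

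## 2. Approximating functions in $\mathcal R(m)$

### 2.1 An explicit choice of weights

The starting point is that, for $Z\ne0$,
$$f(Z)=\sum_{i\in[m]}\frac{\bar z_if(Z)}{\|Z\|^2}\,z_i .$$
The coefficients are rotation invariant, because the phases picked up by $\bar z_i$ and $f(Z)$ cancel. We only need to keep the denominator away from zero.

**Proposition 1.** *Let $f\in\mathcal R(m)$ and $\epsilon>0$. For some $r>0$, the continuous function*
$$\gamma(Z)=\frac{\bar z_0\,f(Z)}{\max(\|Z\|^2,r)}\tag{1}$$
*satisfies*
$$\Big|f(Z)-\sum_{i\in[m]}\gamma(\tau_i^*Z)\,z_i\Big|\le\epsilon\qquad\text{for all }Z\in\mathbb C^m .$$

The proof is in Section A.2. Since $\gamma$ is invariant under rotations and $\mathrm{Stab}(0)$, this already contains the density theorem of [3].

### 2.2 Universality of the architecture

Fix a continuous activation $\sigma:\mathbb R\to\mathbb R$ that is not a polynomial. It acts separately on real and imaginary parts. A *weight unit* $\alpha\in\mathcal{NS}(m)$ processes $Z\otimes\bar Z$ in three stages.

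**Early layers.** One or more $\mathrm{Stab}(0)$-equivariant real-affine maps are applied, each followed by $\sigma$. Each has a finite number of output channels in $\mathbb C^m$.

**Invarization step.** The $m$ entries of each channel are summed.

**Late layers.** A fully connected network with real-affine layers maps the sums to a number in $\mathbb C$.

A *vector unit* $\psi:\mathbb C\to\mathbb C$ is composed of complex-linear layers without bias and complex ReLUs $\rho_\eta(z)=\max(|z|-\eta,0)\,z/|z|$. The architecture $\mathcal{NR}(m)$ consists of the functions
$$\Psi(Z)=\sum_{i\in[m]}\alpha(\tau_i^*Z)\,\psi(z_i).$$

**Theorem 2.** *For every $m\ge1$, the architecture $\mathcal{NR}(m)$ is universal for $\mathcal R(m)$. It suffices to use $\psi(z)=z$, one early layer and one hidden late layer.*

*Proof sketch.* The complete proof is in Section A.3.

**Step 1: The early layer determines $\gamma$.** After summation, the network sees $|z_0|$ and the multiset of products $\bar z_0z_j$. If $z_0\neq0$, these determine the cloud up to rotation and order, and they determine $\bar z_0f(Z)$. If $z_0=0$, they say nothing about the cloud, but then $\gamma(Z)=0$.

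**Step 2: The late layers approximate $\gamma$.** By Stone–Weierstrass, $\gamma$ is close to a polynomial in finitely many of the sums. The late layers approximate this polynomial. ∎

The original proof has to approximate a weight that may vary among the clouds with $z_0=0$, and this is why it needs a cutoff. The factor $\bar z_0$ in (1) removes that difficulty.

## 3. Approximating functions of two clouds

For pairs of clouds with corresponding points, the symmetry of interest is
$$f(\theta\pi^*Z,\omega\pi^*X)=\theta f(Z,X),\qquad \theta,\omega\in\mathbb S,\ \pi\in S_m.\tag{2}$$
The architecture $\mathcal{NR}_2(m)$ of [3] computes $\sum_i\alpha(\tau_i^*Z,\tau_i^*X)\psi(z_i)$, where the first layer of $\alpha$ now receives both $Z\otimes\bar Z$ and $X\otimes\bar X$. According to [3], it is not universal for $m\ge5$, but it is universal on each set
$$D_a=\{(Z,X): a|z_i|\le|x_i|\text{ for all }i\},\qquad a>0.$$
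Our argument needs less.

**Theorem 3.** *Let $K\subset\mathbb C^m\times\mathbb C^m$ be compact and stable under the transformations in (2), and let $f:K\to\mathbb C$ be continuous and satisfy (2). Suppose that $f(Z,X)=0$ whenever $z_ix_i=0$ for all $i$. Then $f$ is a uniform limit on $K$ of networks in $\mathcal{NR}_2(m)$.*

The proof is in Section A.4. On $D_a$ the vanishing hypothesis is automatic: if all $z_ix_i$ are zero then $Z=0$, and (2) with $\theta=-1$ gives $f(0,X)=0$. Taking $K$ to be the intersection of $D_a$ with a closed ball recovers the result of [3] for $\mathcal{NR}_2(m)$.

## 4. Conclusions

The universality of $\mathcal{NR}(m)$ follows from one explicit weight formula and two classical approximation theorems. Like the original proof, ours is specific to the plane and gives no bound on the width of the network. It also says nothing about whether the vector unit helps in training.

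## References

[1] T. Amir, S. J. Gortler, I. Avni, R. Ravina and N. Dym. Neural injective functions for multisets, measures and graphs via a finite witness theorem. In *NeurIPS*, 2023.

[2] W. Azizian and M. Lelarge. Expressive power of invariant and equivariant graph neural networks. In *ICLR*, 2021.

[3] G. Bökman, F. Kahl and A. Flinth. ZZ-Net: A universal rotation equivariant architecture for 2D point clouds. In *CVPR*, 2022. arXiv:2111.15341.

[4] G. Cybenko. Approximation by superpositions of a sigmoidal function. *Mathematics of Control, Signals and Systems*, 2:303–314, 1989.

[5] N. Dym and S. J. Gortler. Low dimensional invariant embeddings for universal geometric learning. arXiv:2205.02956, 2022.

[6] N. Dym, H. Lawrence and J. W. Siegel. Equivariant frames and the impossibility of continuous canonicalization. In *ICML*, 2024.

[7] N. Dym and H. Maron. On the universality of rotation equivariant point cloud networks. In *ICLR*, 2021.

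[8] S. Hordan, T. Amir and N. Dym. Weisfeiler Leman for Euclidean equivariant machine learning. In *ICML*, 2024.

[9] M. Leshno, V. Ya. Lin, A. Pinkus and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 6:861–867, 1993.

[10] S. Pozdnyakov and M. Ceriotti. Smooth, exact rotational symmetrization for deep learning on point clouds. In *NeurIPS*, 2023.

[11] M. H. Stone. The generalized Weierstrass approximation theorem. *Mathematics Magazine*, 21:167–184 and 237–254, 1948.

[12] S. Villar, D. W. Hogg, K. Storey-Fisher, W. Yao and B. Blum-Smith. Scalars are universal: Equivariant machine learning, structured like classical physics. In *NeurIPS*, 2021.

[13] M. Zaheer, S. Kottur, S. Ravanbakhsh, B. Póczos, R. Salakhutdinov and A. Smola. Deep sets. In *NeurIPS*, 2017.

## A. Proofs

### A.1 Two classical theorems

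We cite only the following two results. Both extend to complex-valued targets by treating real and imaginary parts separately.

**(U) Universal approximation [9].** *If $\sigma$ is continuous and not a polynomial, then every continuous real function on a compact subset of $\mathbb R^n$ is a uniform limit of linear combinations of the neurons $u\mapsto\sigma(\langle a,u\rangle+b)$, where $a\in\mathbb R^n$ and $b\in\mathbb R$.*

**(S) Stone–Weierstrass [11].** *Let $\mathcal V$ be a family of continuous real functions on a compact space $K$. Let $g:K\to\mathbb R$ be continuous, and suppose that $g(Z)=g(W)$ whenever $v(Z)=v(W)$ for all $v\in\mathcal V$. Then $g$ is a uniform limit of polynomials in members of $\mathcal V$.*

Statement (S) is the familiar point-separating version, applied after identifying the points of $K$ that $\mathcal V$ does not distinguish.

### A.2 Proof of Proposition 1

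Equivariance with $\theta=-1$ gives $f(0)=0$. Choose $r>0$ so that $|f(Z)|\le\epsilon$ whenever $\|Z\|^2<r$. Since $f$ and the norm are permutation invariant,
$$\sum_{i\in[m]}\gamma(\tau_i^*Z)\,z_i=\sum_{i\in[m]}\frac{\bar z_iz_i\,f(Z)}{\max(\|Z\|^2,r)}=\frac{\|Z\|^2}{\max(\|Z\|^2,r)}\,f(Z).$$
This equals $f(Z)$ if $\|Z\|^2\ge r$. Otherwise it differs from $f(Z)$ by at most $|f(Z)|\le\epsilon$. ∎

### A.3 Proof of Theorem 2

Fix $f\in\mathcal R(m)$ and $\epsilon>0$, and take $\gamma$ from Proposition 1. It is enough to approximate $f$ on a ball $K=\{\|Z\|\le R\}$, $R>0$. Put
$$u_j(Z)=\big(\operatorname{Re}(\bar z_0z_j),\ \operatorname{Im}(\bar z_0z_j),\ |z_0|^2\big)\in\mathbb R^3,$$
and call the functions
$$v_{a,b}(Z)=\sum_{j\in[m]}\sigma\big(\langle a,u_j(Z)\rangle+b\big),\qquad a\in\mathbb R^3,\ b\in\mathbb R,$$
*features*. The map
$$T\mapsto\big(a_1\operatorname{Re}T_{j0}+a_2\operatorname{Im}T_{j0}+a_3\operatorname{Re}T_{00}+b\big)_{j\in[m]}$$
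is real-affine and $\mathrm{Stab}(0)$-equivariant, and it sends $Z\otimes\bar Z$ to $(\langle a,u_j(Z)\rangle+b)_j$. So one early layer, followed by summation, computes any finite list of features exactly, as the real parts of its channels.

**Step 1: If all features agree at $Z$ and $W$, then $\gamma(Z)=\gamma(W)$.**

Apply (U) on the finite set of all points $u_j(Z)$ and $u_j(W)$. By linearity and passage to the limit,
$$\sum_j\varphi(u_j(Z))=\sum_j\varphi(u_j(W))$$
for every real function $\varphi$ on that set. Taking indicator functions of points shows that the lists $(u_j(Z))_j$ and $(u_j(W))_j$ agree up to order. That is, for some $\pi\in S_m$,
$$|w_0|=|z_0|\qquad\text{and}\qquad\bar w_0\,\pi^*W=\bar z_0\,Z .$$

If $z_0=0$, then $w_0=0$ and $\gamma(Z)=0=\gamma(W)$. Otherwise $\pi^*W=\theta Z$ with $\theta=\bar z_0/\bar w_0\in\mathbb S$. Hence $\|W\|=\|Z\|$ and
$$\bar w_0f(W)=\bar w_0\,\theta f(Z)=\bar z_0f(Z),$$
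so again $\gamma(W)=\gamma(Z)$.

**Step 2: Approximation.**

Let $\delta=\epsilon/(2mR)$. By Step 1 and (S), there are a finite list of features $v=(v_1,\dots,v_n)$ and a polynomial $q:\mathbb R^n\to\mathbb C$ with $|\gamma-q\circ v|\le\delta$ on $K$. By (U), there is a network $h$ with one hidden layer such that $|q-h|\le\delta$ on the compact set $v(K)$.

Then $\alpha=h\circ v$ belongs to $\mathcal{NS}(m)$, and $|\gamma-\alpha|\le2\delta$ on $K$. For $Z\in K$ we have $\tau_i^*Z\in K$ and $|z_i|\le R$, so Proposition 1 gives
$$\Big|f(Z)-\sum_{i\in[m]}\alpha(\tau_i^*Z)\,z_i\Big|\le\epsilon+2\delta mR=2\epsilon .$$
The sum is a network in $\mathcal{NR}(m)$ with $\psi(z)=z$. ∎

**Remark (prescribed depths).** The theorem also holds if larger depths are fixed in advance. Composing a network with a one-hidden-layer approximation of the identity adds a layer at arbitrarily small error. So (U) remains true for the neurons in the $d$-th hidden layer of a network, for any $d\ge1$. These neurons can be used in the features and in $h$ with no other change, because applying the same network to every $u_j$ is equivariant.

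If $\psi$ must contain $d$ complex ReLUs with positive thresholds, use the $d$-fold composition of $\rho_\eta$. It is within $d\eta$ of the identity, so the output changes by at most $md\eta\sup_K|\alpha|$, which tends to $0$ with $\eta$.

### A.4 Proof of Theorem 3

Let $s(Z,X)=\sum_i|z_ix_i|^2$, and fix $\epsilon>0$. By hypothesis, $s$ is positive on the compact set where $|f|\ge\epsilon$. So there is $r>0$ such that $|f|<\epsilon$ wherever $s<r$. Define
$$\gamma(Z,X)=\frac{\bar z_0\,|x_0|^2f(Z,X)}{\max(s(Z,X),r)} .$$
Then $\sum_i\gamma(\tau_i^*Z,\tau_i^*X)z_i=fs/\max(s,r)$, which is within $\epsilon$ of $f$ on $K$.

Form features as in Section A.3, now from the vectors $(u_j(Z),u_j(X))\in\mathbb R^6$. One early layer again computes them. If they all agree at $(Z,X)$ and $(W,Y)$, the argument of Step 1 gives $|w_0|=|z_0|$, $|y_0|=|x_0|$ and a single permutation $\pi$ with
$$\bar w_0\,\pi^*W=\bar z_0Z,\qquad\bar y_0\,\pi^*Y=\bar x_0X .$$

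If $z_0x_0=0$, then $\gamma$ vanishes at both pairs. Otherwise $(\pi^*W,\pi^*Y)=(\theta Z,\omega X)$, where $\theta=\bar z_0/\bar w_0$ and $\omega=\bar x_0/\bar y_0$ lie in $\mathbb S$. Then $s(W,Y)=s(Z,X)$, and (2) gives $\bar w_0f(W,Y)=\bar z_0f(Z,X)$. In both cases $\gamma(W,Y)=\gamma(Z,X)$.

Step 2 now applies unchanged, with $R>0$ any bound for $\|Z\|$ on $K$. ∎
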